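# MESH-INDEPENDENT SUPERLINEAR CONVERGENCE OF AN ACTIVE-SET NEWTON METHOD FOR DEGENERATE CONTROL PROBLEMS WITH FIRST-ORDER STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stabilized Newton methods converge rapidly on a fixed degenerate nonlinear program, but their guarantees deteriorate under mesh refinement when the program is a discretized control problem with state constraints. We prove an explicit superlinear rate that is independent of the mesh, for problems in which the constrained states are integrals of the controls. The constraints are either bounds on both states and controls, with a diagonal control Hessian, or polyhedral state constraints with fixed normals, with a control Hessian that is Lipschitz in time. We assume smoothness and a coercive Hessian that differs from the control Hessian by a smoothing operator. No constraint qualification, strict complementarity, or condition on the contact set is needed. From a ball of mesh-independent radius, $k$ iterations of an active-set Newton method reduce the maximum-norm error by a factor $C^k/k!$. For quadratic problems the starting point is arbitrary. The rate is sharp for this method, up to the value of $C$.

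**Key words.** Degeneracy, State Constraints, Active-Set Methods, Mesh Independence.

**AMS subject classifications.** 90C30, 90C31, 49M15

## 1. Introduction.

We study discretized optimal control problems written as

$$\min J(u), \quad \text{subject to } u\in\mathcal P, \tag{1.1}$$

where $u=(u_1,\dots,u_n)$, $u_i\in\mathbb R^m$, is a control on a mesh of width $h=1/n$. The constrained states are $y_i=h(u_1+\dots+u_i)$. All other states, which may obey nonlinear dynamics, have been eliminated into $J$. The polyhedron $\mathcal P$ is defined by constraints of one of two types:

$$\underline y_i\le y_i\le \overline y_i,\qquad \underline u_i\le u_i\le\overline u_i,\qquad i=1,\dots,n, \tag{I}$$

$$a_j^Ty_i\ge b_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,q. \tag{II}$$

The bounds and right-hand sides are arbitrary and may be infinite. The unit vectors $a_j$ may be linearly dependent, and $q$ may exceed $m$. With $N(u)$ denoting the normal cone to $\mathcal P$, the first-order conditions are

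$$\nabla J(u)+\eta=0,\qquad \eta\in N(u). \tag{1.2}$$

Vicente and Wright [17] motivated their work on degeneracy by observing that a state-constrained control problem can easily have more active constraints than controls. They stabilized the primal-dual interior-point method and proved quadratic convergence under the Mangasarian-Fromovitz constraint qualification, strict complementarity, and a second-order condition. Other methods dispense with the first two assumptions; see Wright [18], Fernández and Solodov [8], and Facchinei, Fischer, and Herrich [7].

These theorems concern one fixed program, and they say little about the motivating application on a fine mesh. The neighborhood in [17] must be small compared with the least positive slack and with the margin of strict complementarity. When the state runs along a bound, these are typically of order $h^2$ and $h$. Removing strict complementarity from the hypotheses does not by itself give constants that are uniform in $h$.

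Uniform results are known for other constraints. For control bounds, Hintermüller and Ulbrich [11] show under strict complementarity that a semismooth Newton method attains any prescribed linear rate, locally, on all sufficiently fine meshes. Hintermüller, Tröltzsch, and Yousept [10] treat regularized state constraints. Without regularization, the iteration counts of primal-dual active-set methods can grow without bound; see Papadopoulos and Hintermüller [13]. The Lagrange-Newton method of Alt and Malanowski [1] needs independent active gradients, and each of its subproblems is again a state-constrained control problem.

The work closest to ours is that of Christof and Wachsmuth [4, 5]; see also Brokate [3]. They prove Newton differentiability of solution maps of obstacle problems and deduce local superlinear convergence for bound-constrained problems with $H^1$ cost. In one dimension these are problems with a first-order state constraint. Their results hold in any space dimension, but they give no rate and do not allow simultaneous bounds on the derivative.

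We show, under the smoothness, coercivity, and structural assumptions of Section 2, that the iterates $w^k$ of an active-set Newton method satisfy

$$\|w^k-u^*\|_\infty\le \frac{C^k}{k!}\,\|w^0-u^*\|_\infty \tag{1.3}$$

whenever $w^0$ lies in a certain ball around the solution $u^*$. Neither $C$ nor the radius depends on the mesh, the bounds, or the sizes of slacks and multipliers. Thus $\mathcal O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ iterations reduce the error by a factor $\varepsilon$. For control problems of type (I), an iteration costs $\mathcal O(n\log n)$ operations. We know of no earlier mesh-independent superlinear rate for state constraints with dependent gradients.

The proof does not wait for the active set to be identified. It shows that a poor Newton step requires the *solution* to have a slack, or a variation in its multiplier, comparable to the current error, and that this can happen on only a bounded number of scales. Charging slow Newton steps to a finite budget is an idea from Radzik's analysis of scalar equations [14]. The main new tools are the budget for state constraints and a maximum principle that is insensitive to linear dependence.

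Section 2 lists the assumptions and Section 3 describes the method. Section 4 proves (1.3) and its sharpness. Section 5 discusses consequences and limitations.

## 2. Assumptions and Notation.

Let $t_i=ih$. We identify $v=(v_1,\dots,v_n)$ with the step function equal to $v_i$ on the cell $(t_{i-1},t_i]$, and we extend it by zero to $(1,2]$, so that $v_{n+1}=0$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ are the Lebesgue norms. Gradients, Hessians, normal cones, and orthogonality refer to $\langle v,w\rangle=h\sum_i v_i^Tw_i$. We set

$$Sv(t)=\int_0^t v,\qquad \|v\|_S=\max_t|Sv(t)|,\qquad \|v\|_{BV}=\sum_{i=1}^n|v_i-v_{i+1}|.$$

Then $y_i=Su(t_i)$ and $\|v\|_S\le\|v\|_1\le\|v\|_2\le\|v\|_\infty\le\|v\|_{BV}$. The norms $\|\cdot\|_S$ and $\|\cdot\|_{BV}$ are dual to each other, because

$$\langle \psi,v\rangle=\sum_{i=1}^n(\psi_i-\psi_{i+1})^TSv(t_i). \tag{2.1}$$

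We write $H(u)=\nabla^2J(u)$ and $H^*=H(u^*)$. The following assumptions are in force throughout, for some $L\ge1$.

**A.1** The point $u^*\in\mathcal P$ satisfies (1.2) with $\eta^*=-\nabla J(u^*)$.

**A.2** On the ball $\|u-u^*\|_\infty\le1/L$, the function $J$ is twice continuously differentiable and $\|(H(u)-H^*)v\|_\infty\le L\|u-u^*\|_\infty\|v\|_\infty$ for all $v$.

**A.3** $\langle H^*v,v\rangle\ge\|v\|_2^2/L$ for all $v$.

**A.4** On the same ball we are given a block diagonal operator $D(u)$ with symmetric $m\times m$ blocks $D_i(u)$. The blocks of $D^*=D(u^*)$ have eigenvalues in $[1/L,L]$, and $|D_i(u)-D_i^*|\le L\|u-u^*\|_\infty$. The operator $K=H^*-D^*$ satisfies

$$\|Kv\|_\infty\le L\|v\|_S\quad\text{for all }v. \tag{2.2}$$

**A.5** For type (I), each $D_i(u)$ is diagonal. For type (II), $|D^*_{i+1}-D^*_i|\le Lh$ for $1\le i<n$.

The letters $C$ and $c$ denote positive constants that depend only on $L$, $m$, the normals $a_j$, and the parameter $\tau$ introduced below. The same holds for $\mathcal O(\cdot)$ and for the word "small". By symmetry, the bound in A.2 on the norm of $H(u)-H^*$ also holds for its 2-norm.

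These assumptions describe the Euler discretization

$$J(u)=\varphi(x_n)+h\sum_{i=1}^n\ell_i(x_{i-1},u_i),\qquad x_i=x_{i-1}+hF_i(x_{i-1},u_i), \tag{2.3}$$

where $x_0$ is given and the state $x$, of fixed dimension, may include $y$. Let $\mathcal H_i=\ell_i+\lambda_i^TF_i$, where $\lambda_n=\nabla\varphi(x_n)$ and $\lambda_{i-1}=\lambda_i+h\nabla_x\mathcal H_i$. We take $D_i=\nabla^2_{uu}\mathcal H_i$, the *control Hessian*. Then A.3 is the usual coercivity condition, and the lower bound on $D_i^*$ is the strengthened Legendre condition.

**LEMMA 2.1.** *Suppose that the derivatives of $F_i,\ell_i,\varphi$ of orders one to three are bounded in a fixed tube around the optimal trajectory. Suppose that $B_i=\partial F_i/\partial u$ and $\nabla^2_{xu}\mathcal H_i$ have bounded variation along that trajectory, and that $D_i^*$ is uniformly positive definite. If these bounds are independent of $n$, then A.2 and A.4 hold with $L$ independent of $n$.*

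*Proof.* We have $(\nabla J)_i=\nabla_u\mathcal H_i$. With $A_i=\partial F_i/\partial x$, differentiation gives $(Hv)_i=D_iv_i+\nabla^2_{ux}\mathcal H_i\,\xi_{i-1}+B_i^T\pi_i$, where

$$\begin{aligned}
\xi_i&=\xi_{i-1}+h(A_i\xi_{i-1}+B_iv_i), & \xi_0&=0,\\
\pi_{i-1}&=\pi_i+h(A_i^T\pi_i+\nabla^2_{xx}\mathcal H_i\,\xi_{i-1}+\nabla^2_{xu}\mathcal H_i\,v_i), & \pi_n&=\nabla^2\varphi\,\xi_n.
\end{aligned}$$

By Gronwall's inequality, $x$, $\lambda$, and the linear map $v\mapsto(\xi,\pi)$ are uniformly Lipschitz functions of $u$ near $u^*$, in the maximum norm. This gives everything except (2.2). At $u^*$, summation by parts bounds all partial sums of $hB_iv_i$ and $h\nabla^2_{xu}\mathcal H_iv_i$ by a multiple of $\|v\|_S$. Gronwall's inequality transfers this bound to $\xi$ and $\pi$. □

For type (II), the normal form $y=Su$ also covers first-order dynamics $y_i=y_{i-1}+hF^y_i(x_{i-1},u_i)$, whenever $F_i^y$ can be completed to a uniformly regular change of the control variable. One takes $F_i^y$ as part of the new control and imposes A.1–A.5 on the transformed problem. For type (I), the bounded controls must themselves be the rates of the bounded states, as in storage and inventory models.

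## 3. The Active-Set Newton Method.

The active set is predicted by a projection in the metric $D(w)$:

$$T(w)=\operatorname*{arg\,min}_{u\in\mathcal P}\ \langle\nabla J(w),u-w\rangle+\tfrac12\langle D(w)(u-w),u-w\rangle. \tag{3.1}$$

The associated dual vector is

$$\eta(w)=-\nabla J(w)-D(w)(T(w)-w)\in N(T(w)). \tag{3.2}$$

We call $u$ a *$\delta$-prediction at $w$* if $\|u-T(w)\|_\infty\le\delta\|u-w\|_\infty$.

A *working set* is any set of constraints, and its members are said to be *frozen*. It determines the subspace $\mathcal L$ of directions that leave the slacks of all frozen constraints unchanged. For a symmetric positive definite operator $G$, let $\Pi_Gf$ be the unique solution $\phi$ of

$$\phi\in\mathcal L,\qquad G\phi-f\perp\mathcal L.$$

This definition does not require independent constraints.

**ALGORITHM 3.1.**

Choose $\tau\in(0,1)$ and $\delta\ge0$, and put $\delta_k=\delta/(k+1)$. Choose $w^0$ and a $\delta_0$-prediction $u^0$ at $w^0$. For $k=0,1,2,\dots$:

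1. Set $\mu_k=\|u^k-w^k\|_\infty$, and stop if $\mu_k=0$.
2. Freeze the constraints whose slack at $u^k$ is at most $\nu_k=\delta_k\mu_k$.
3. Take the Newton step $\hat w=u^k-\Pi_{H(u^k)}\nabla J(u^k)$.
4. Let $w$ be a $\delta_{k+1}$-prediction at $\hat w$, and let $u$ be a $\delta_{k+1}$-prediction at $w$.
5. While $\|u-w\|_\infty>\mu_k/2$, replace $w$ by $w+\tau(u-w)$ and then $u$ by a $\delta_{k+1}$-prediction at the new $w$.
6. Set $(w^{k+1},u^{k+1})=(w,u)$.

The ingredients are classical. Projected Newton steps with nearly active constraints go back to Bertsekas [2], and smoothing steps like step 4 were used by Kelley and Sachs [12]. Linearizing at a point on the graph of the normal cone is the viewpoint of Gfrerer and Outrata [9]. Our contribution is the analysis.

For (2.3), step 3 is a linear-quadratic problem with stagewise equality constraints, which dynamic programming solves in $\mathcal O(n)$ operations. For type (I), problem (3.1) separates into $m$ quadratic resource allocation problems with nested constraints. Each is solved exactly in $\mathcal O(n\log n)$ operations [15], so we may take $\delta=0$. (In [15] the final state is fixed. Our problem takes that form when its time-reversed copy is appended.)

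For type (II), the same scalar solver yields predictions by constraint decomposition in the manner of Tai [16]. The hyperplanes $a_j^\perp$ and the coordinate hyperplanes cut $\mathbb R^m$ into pointed cones. Refine these to a simplicial fan, with generators $g_l$. Given $u\in\mathcal P$, a *sweep* minimizes the objective of (3.1) over the feasible points $(u_i+\beta_ig_l)_{i=1}^n$, $\beta\in\mathbb R^n$, for each $l$, and keeps the best result. Each minimization is a problem of type (I) with $m=1$.

**LEMMA 3.2.** *For $\|w-u^*\|_\infty$ small, a sweep reduces the optimality gap $\gamma$ in (3.1) by at least $c\gamma$.*

*Proof.* The fan gives a representation $x=\sum_l\alpha_l(x)g_l$ with Lipschitz functions $\alpha_l$ that vanish at $0$. Each $\alpha_l(x)a_j^Tg_l$ lies between $0$ and $a_j^Tx$. Let $v=T(w)-u$, and define $v^l$ by $Sv^l(t_i)=\alpha_l(Sv(t_i))g_l$. Then $\sum_lv^l=v$, $u+v^l\in\mathcal P$, and $\|v^l\|_2^2\le C\|v\|_2^2\le C\gamma$. By convexity, the changes of objective at the points $u+tv^l$ sum to at most $-t\gamma+Ct^2\gamma$. Take $t$ to be a small constant. □

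Since $\|u-T(w)\|_\infty^2\le Cn\gamma$, the number of sweeps is logarithmic in $n$ and in the required reduction of the gap. The observed decrease provides a stopping test. Sweeps do not evaluate $J$ or the dynamics.

## 4. Convergence of the Active-Set Newton Method.

Lemmas 4.1 and 4.2 bound the Newton equations uniformly over all working sets. Lemma 4.3 estimates the error due to a wrong working set, and Lemma 4.4 shows that this error is rarely large. Lemma 4.5 treats the predictions, and Theorem 4.6 combines these results.

We begin with the geometry of type (II). By (2.1),

$$\psi\perp\mathcal L\iff \psi_i-\psi_{i+1}\in\operatorname{span}\{a_j:(i,j)\text{ is frozen}\}\quad\text{for } i=1,\dots,n. \tag{4.1}$$

Let $\mathcal V$ be the family of subspaces spanned by subsets of the normals, including $\{0\}$, and let $P_V$ be the orthogonal projector onto $V$. Choose $\kappa\ge1$ such that $|P_Vx|\le\kappa\max_{j\in\mathcal J}|a_j^Tx|$ whenever the $a_j$, $j\in\mathcal J$, span $V$. Put $\Gamma=(4\kappa)^q$.

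Given $x\in\mathbb R^m$ and $\rho_0>0$, there are $\rho\in[\rho_0,\Gamma\rho_0]$ and $V\in\mathcal V$ such that, with $z=x-P_Vx$,

$$|x-z|\le\rho,\qquad |a_j^Tx'|>\rho\quad\text{whenever } |x'-z|\le2\rho\text{ and }a_j\notin V. \tag{4.2}$$

Indeed, for one of the values $\rho=(4\kappa)^l\rho_0$, $0\le l\le q$, the interval $(\rho/\kappa,4\rho]$ contains none of the numbers $|a_j^Tx|$. Let $V$ be spanned by the normals with $|a_j^Tx|\le\rho/\kappa$. The same construction applies to any subfamily of the normals.

**LEMMA 4.1.** *For type (II), let $r-f\perp\mathcal L$ and $M=\|r\|_S>0$. Then one of the following holds, with $c$ depending only on $q$ and $\kappa$.*

*(a) Some frozen constraint $(i,j)$ has $|a_j^TSr(t_i)|\ge cM$.*

*(b) There are an interval $I\subset[0,2]$, a subspace $V\in\mathcal V$ containing all normals frozen at nodes of $I$, and a unit vector $\zeta\perp V$ such that $\zeta^TSf$ has uniform distance at least $cM$ on $I$ from every affine function.*

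*Proof.* Let $R=Sr$, and choose $\bar t\le1$ such that $x=R(\bar t)$ has norm $M$. Apply (4.2) with $\rho_0=M/(4\Gamma)$. Let $I=[t_-,t_+]$ be the largest interval in $[0,2]$ around $\bar t$ on which $|R-z|\le2\rho$. If a normal outside $V$ is frozen at a node of $I$, then (4.2) gives (a). Otherwise (4.1) shows that $g=z^TR$ differs from $z^TSf$ by an affine function on $I$.

If $|x'-z|=2\rho$ and $|x'|\le M$, then

$$M^2\ge|x'|^2=|z|^2+2z^T(x'-x)+4\rho^2\ge M^2+2z^T(x'-x)+3\rho^2 .$$

Since $R(0)=0$ and $|z|\ge3\rho$, this applies to $x'=R(t_-)$. Thus $g(\bar t)-g(t_-)\ge3\rho^2/2$.

Suppose that an affine function is within $e$ of $g$ on $I$. If $t_+<2$, then also $g(\bar t)-g(t_+)\ge3\rho^2/2$, so $e\ge3\rho^2/4$. If $t_+=2$, then $g$ is constant on $[1,2]$, so the affine function has slope at most $2e$ in magnitude. Hence $g(\bar t)-g(t_-)\le4e$. In both cases $e\ge3\rho^2/8$. Since $|z|\le M$, (b) holds with $\zeta=z/|z|$. □

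**LEMMA 4.2.** *For every working set, $\|\Pi_{D^*}f\|_\infty\le C\|f\|_\infty$. For type (II), also $\|\Pi_{D^*}f\|_S\le C\|f\|_S$. The first bound holds as well for $\Pi_{D(w)}$ and $\Pi_{H(w)}$ when $\|w-u^*\|_\infty$ is small.*

*Proof.* The argument has five parts.

*(A) Type (I).* The components decouple, so let $m=1$. The nodes with a frozen state bound cut $(0,1]$ into blocks. Call the last block *open* if no state bound is frozen at $t=1$. Let $E_B$ be the part of block $B$ on which no control bound is frozen. A vector lies in $\mathcal L$ exactly when it vanishes off the sets $E_B$ and has integral zero over each block that is not open. Hence

$$\psi\perp\mathcal L\iff \psi\text{ is constant on each }E_B,\text{ and zero there if }B\text{ is open}. \tag{4.3}$$

On $E_B$ we therefore have $\Pi_{D^*}f=(f-\pi_B)/D^*$, where $\pi_B$ is zero or a weighted mean of $f$. The bound follows.

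*(B) The length of a path with normal corners.* For $W\in\mathcal V$, a *$W$-path* is a continuous piecewise linear curve $\Phi$ on a compact interval whose velocity jump at each corner $x$ lies in the span of $\{a_j\in W:a_j^Tx=0\}$. Its norm $|\Phi|$ is convex. Indeed, the norm is convex on each piece, its derivative $\Phi^T\dot\Phi/|\Phi|$ is continuous at nonzero corners, and its zeros are minima. We claim that

$$\operatorname{length}(\Phi)\le C\max|\Phi|. \tag{4.4}$$

We use induction on $\dim W$. The component of $\Phi$ in $W^\perp$ is affine, which settles $W=\{0\}$ and lets us assume that $\Phi$ lies in $W$. After splitting the interval at a minimizer of $|\Phi|$ and reversing time on one part, we may assume that $|\Phi|$ is nonincreasing.

At a point $x=\Phi(t')\ne0$, apply (4.2) to the normals in $W$, with $\rho_0=|x|/(4\Gamma)$. Since $|P_Vx|\le\rho<|x|$, the subspace $V$ is strictly smaller than $W$. Follow the path until the first time $t''$ at which $|\Phi-z|=2\rho$, or until it ends. This piece is a $V$-path, so its length is at most $C|x|$.

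Suppose that $|\Phi(t'')-z|=2\rho$, and let $\bar t=(t'+t'')/2$. On the piece, $\Phi-z$ is a $V$-path, so $|\Phi-z|$ is convex. Moreover, $|\Phi|^2-|\Phi-z|^2$ is affine there. Therefore

$$|\Phi(t')|^2+|\Phi(t'')|^2-2|\Phi(\bar t)|^2\ge\tfrac12\bigl(2\rho-|x-z|\bigr)^2\ge\tfrac12\rho^2 .$$

Since $|\Phi(\bar t)|\ge|\Phi(t'')|$, we obtain $|\Phi(t'')|^2\le(1-1/(32\Gamma^2))|x|^2$. We now repeat the construction from $t''$. The lengths of the pieces are bounded by a geometric series. If there are infinitely many pieces, they accumulate at a zero of $\Phi$, after which $\Phi$ vanishes. This proves (4.4).

*(C) Type (II) with a constant metric.* Let $Q$ be the orthogonal projector onto $\mathcal L$. For $r=Qf\neq0$, alternative (a) of Lemma 4.1 is impossible, and (b) gives $\|Qf\|_S\le C\|f\|_S$.

If $f$ is supported on one cell, then by (4.1) the curve $SQf$ is a path as in (B) on each side of that cell, and it is a segment on the cell. Hence $\|Qf\|_1\le C\|Qf\|_S\le C\|f\|_1$. By linearity, $\|Qf\|_1\le C\|f\|_1$ for all $f$. Since $Q$ is symmetric, duality shows that it is bounded in $\|\cdot\|_\infty$ and $\|\cdot\|_{BV}$, with constants depending only on $m,q,\kappa$.

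Now let $G$ have identical diagonal blocks with eigenvalues in $[1/L,L]$. The substitution $x\mapsto G^{1/2}x$ reduces $\Pi_G$ to an orthogonal projector. It changes $\kappa$, which bounds a ratio of distances to subspaces, by a factor of at most $L$. Thus $\Pi_G$ has norm at most some constant $C_0$ in both norms.

*(D) Type (II) with the metric $D^*$.* Let $\|\cdot\|_X$ be either $\|\cdot\|_\infty$ or $\|\cdot\|_{BV}$. Put $\phi=\Pi_{D^*}f$ and $\psi=D^*\phi-f$. Positive definiteness gives $\|\phi\|_1+\|\psi\|_1\le C\|f\|_2\le C\|f\|_X$.

Take a partition of unity on $[0,1]$ by hat functions with supports of length $1/(4LC_0)$. For one of them, $\chi$, write $\chi_i=\chi(t_i)$ and $(\chi v)_i=\chi_iv_i$, and define

$$\tilde\phi_i=\chi_i\phi_i+\frac{\chi_i-\chi_{i-1}}h\,S\phi(t_{i-1}),\qquad \tilde\psi_i=\chi_i\psi_i+\sum_{l=i+1}^n(\chi_l-\chi_{l-1})\psi_l .$$

Then $S\tilde\phi(t_i)=\chi_iS\phi(t_i)$ and $\tilde\psi_i-\tilde\psi_{i+1}=\chi_i(\psi_i-\psi_{i+1})$, so $\tilde\phi\in\mathcal L$ and $\tilde\psi\perp\mathcal L$. The difference quotients of $\chi$ are bounded and have bounded variation. Hence

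$$\|\tilde\phi-\chi\phi\|_{BV}+\|\tilde\psi-\chi\psi\|_{BV}\le C(\|\phi\|_1+\|\psi\|_1)\le C\|f\|_X .$$

If $\chi\phi\ne0$, let all blocks of $G$ equal one $D_i^*$ with $\chi_i\ne0$. By A.5, both the size and the variation of $G-D^*$ on the support of $\chi$ are at most $1/(4C_0)$. Now $\tilde\phi=\Pi_G(G\tilde\phi-\tilde\psi)$ and $G\chi\phi-\chi\psi=\chi f+(G-D^*)\chi\phi$, so

$$\|\chi\phi\|_X\le C_0\|(G-D^*)\chi\phi\|_X+C\|f\|_X\le\tfrac12\|\chi\phi\|_X+C\|f\|_X .$$

Summing over the partition gives $\|\phi\|_X\le C\|f\|_X$. The bound in $\|\cdot\|_S$ follows by duality, since $\Pi_{D^*}$ is symmetric.

*(E) The remaining metrics.* If $\phi=\Pi_{H^*}f$, then $\phi=\Pi_{D^*}(f-K\phi)$, and $\|K\phi\|_\infty\le L\|\phi\|_2\le L^2\|f\|_\infty$ by A.3 and (2.2). So $\Pi_{H^*}$ is bounded in the maximum norm. The identity $\Pi_{G'}=\Pi_G+\Pi_G(G-G')\Pi_{G'}$ extends the bounds from $D^*$ and $H^*$ to $D(w)$ and $H(w)$. □

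We next define the quantity that replaces the margin of strict complementarity. It depends only on the solution, through two lists of scalar functions.

The *first list* contains, for each state constraint, its slack $s$ at $u^*$, as a function on the nodes where that constraint has a finite bound. We say that $s$ has a *dip of size $\theta>0$ at scale $\epsilon$* if there is such a node $t$ with

$$\theta\epsilon\le s(t)\le2\epsilon,\qquad s(t')\ge\tfrac12s(t)-\epsilon|t'-t|\quad\text{for all such nodes }t'. \tag{4.5}$$

The *second list* consists of step functions on $(0,2]$ that vanish on $(1,2]$. For type (I), they are the components of $\eta^*$ and the slacks at $u^*$ of the $2m$ control bounds, a slack being set to zero where its bound is infinite. For type (II), they are the components of $P_{V^\perp}\eta^*$, $V\in\mathcal V$. We say that $f$ has a *spread of size $\theta>0$ at scale $\epsilon$* if there is a measurable set $E\subset(0,2]$ with

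$$\sup_Ef-\inf_Ef\le2\epsilon,\qquad \min_{\pi\in\mathbb R}\int_E|f-\pi|\ge\theta\epsilon. \tag{4.6}$$

If $E\supset(1,2]$, then zero is a median of $f$ on $E$, and the minimum is attained at $\pi=0$.

Let $\vartheta(\epsilon)$ be the supremum of the sizes of all dips in the first list and all spreads in the second, at scale $\epsilon$. Put $\vartheta(\epsilon)=0$ if there are none.

**LEMMA 4.3.** *Let $\bar u\in\mathcal P$ and $\eta\perp\mathcal L$ satisfy $\|\bar u-u^*\|_\infty\le\epsilon$ and $\|\eta-\eta^*\|_\infty\le\epsilon$. Suppose that every frozen constraint has slack at most $2\nu$ at $\bar u$, where $0\le 2\nu\le\epsilon$. Put $d=\bar u-u^*$, and let $r$ be the solution of*

$$r-d\in\mathcal L,\qquad D^*r-\eta^*\perp\mathcal L. \tag{4.7}$$

*Then $\|r\|_S\le C(\vartheta(\epsilon)\epsilon+\nu)$.*

*Proof.* Write $\beta=\vartheta(\epsilon)\epsilon+4\nu$.

*(A) Frozen state constraints.* Consider a state constraint with unit normal $a$, frozen at the node $t$. Its slacks $\bar s$ at $\bar u$ and $s$ at $u^*$ satisfy $\bar s-s=a^TSd$. This function is bounded by $\epsilon$ and has Lipschitz constant $\epsilon$. Since $\bar s\ge0$ and $\bar s(t)\le2\nu$, we get

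$$s(t)\le2\epsilon,\qquad s(t')\ge s(t)-2\nu-\epsilon|t'-t| .$$

If $s(t)>4\nu$, this is a dip of size $s(t)/\epsilon$. In either case $s(t)\le\beta$, and so

$$|a^TSd(t)|\le\beta. \tag{4.8}$$

*(B) Type (I).* We again take $m=1$ and use the blocks of Lemma 4.2. Let $Z$ be the set on which a control bound is frozen, so that $r=d$ on $Z$. Where the lower bound is frozen, its slack at $u^*$ lies in $[0,2\epsilon]$. Adjoining $(1,2]$ to that set in (4.6), we see that the slack has integral at most $\vartheta(\epsilon)\epsilon$ over it. The same holds for the upper bound. Hence $\int_Z|r|\le2\beta$.

By (4.8), $|Sr|=|Sd|\le\beta$ at frozen nodes. For a block that is not open, it follows that $|\int_{E_B}r|\le4\beta$. By (4.3), $\eta$ is constant on $E_B$, so $\eta^*$ oscillates there by at most $2\epsilon$. Thus $\int_{E_B}|\eta^*-\pi|\le\beta$ for some $\pi$. By (4.3) and (4.7), $r-(\eta^*-\pi)/D^*$ is a constant multiple of $1/D^*$ on $E_B$, and so has constant sign there. Therefore

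$$\int_{E_B}|r|\le2L\beta+\Bigl|\int_{E_B}r\Bigr|\le(2L+4)\beta .$$

For an open block, $\eta=0$ and $r=\eta^*/D^*$ on $E_B$. Using $E_B\cup(1,2]$ in (4.6) gives $\int_{E_B}|r|\le L\beta$. On every block, then, $|Sr|\le\beta+\int_B|r|\le C\beta$.

*(C) Type (II).* Define $r_0$ by $r_0-d\in\mathcal L$ and $r_0-\eta^*\perp\mathcal L$. Then $r=r_0+\Pi_{D^*}(r_0-D^*r_0)$. By A.5, $D^*$ is bounded in $\|\cdot\|_{BV}$ and hence in $\|\cdot\|_S$. Lemma 4.2 gives $\|r\|_S\le CM$, where $M=\|r_0\|_S$.

If $M>0$, apply Lemma 4.1 to $r_0$ with $f=\eta^*$. In case (a), (4.8) gives $cM\le\beta$. In case (b), $P_{V^\perp}\eta$ is constant in the interior of $I$, by (4.1). Each component of $P_{V^\perp}\eta^*$ therefore oscillates there by at most $2\epsilon$, and so is within $\beta$ of a constant in $L^1(I)$. It follows that $\zeta^TS\eta^*$ is within $m\beta$ of an affine function on $I$. Hence $cM\le m\beta$. □

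**LEMMA 4.4.** *Let $0<\epsilon_{k+1}\le\epsilon_k/2$ for all $k$, and let $\theta\in(0,1]$. Then $\vartheta(\epsilon_k)>\theta$ for at most $C/\theta$ indices $k$.*

*Proof.* The two lists contain at most $C$ functions, so it suffices to treat one function from each.

*(A) Dips.* For each $k$ at which $s$ has a dip of size $\theta$, choose a node $t^k$ as in (4.5). Group these indices according to the value $\beta=2^l\theta\le2$, $l\ge0$, for which $\beta\le s(t^k)/\epsilon_k<2\beta$. If $k$ and $k'\ge k+3$ belong to the same group, then

$$\tfrac14\beta\epsilon_k>s(t^{k'})\ge\tfrac12\beta\epsilon_k-\epsilon_k|t^{k'}-t^k| ,$$

so $|t^{k'}-t^k|>\beta/4$. The group thus has at most $3(1+4/\beta)\le18/\beta$ members. The total is at most $36/\theta$.

*(B) Spreads.* In (4.6) we may enlarge $E$ to the preimage of $[\inf_Ef,\sup_Ef]$. The existence of a spread then depends only on the distribution of $f$. We may therefore take $f$ nondecreasing and $E$ an interval with endpoints $t_-<t_+$. Put

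$$\omega(\alpha)=f(t_+-\alpha)-f(t_-+\alpha)\quad\text{for }0<\alpha<(t_+-t_-)/2,$$

and $\omega(\alpha)=0$ for larger $\alpha$. The function $\omega$ is nonincreasing and at most $2\epsilon$. Choosing $\pi$ in (4.6) as the value of $f$ at the midpoint of $E$ gives $\int_0^\infty\omega\ge\theta\epsilon$.

Let $\alpha_l=2^{l-2}\theta$. There is an $l\ge0$ with $\omega(\alpha_l)\ge4^{-l}\epsilon$, since otherwise

$$\int_0^\infty\omega<2\epsilon\alpha_0+\sum_{l\ge0}\alpha_l4^{-l}\epsilon=\theta\epsilon .$$

Assign such an $l$ to each $k$ at which a spread of size $\theta$ occurs.

Fix $l$, and let $\gamma_1,\gamma_2,\dots$ be the increments of $f$ between consecutive multiples of $\alpha_l$. There are at most $2/\alpha_l$ of them, and they do not depend on $k$. If $l$ is assigned to $k$, each of $(t_-,t_-+\alpha_l]$ and $[t_+-\alpha_l,t_+)$ contains a multiple of $\alpha_l$. The increments between these two points have a sum in $[4^{-l}\epsilon_k,2\epsilon_k]$. By subadditivity of the fourth root,

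$$\sum_{i:\,\gamma_i\le2\epsilon_k}(\gamma_i/\epsilon_k)^{1/4}\ge2^{-l/2}.$$

When the left side is summed over all $k$, each $\gamma_i$ contributes at most $2^{1/4}/(1-2^{-1/4})<8$. So $l$ is assigned to at most $2^{l/2}\cdot16/\alpha_l=64\cdot2^{-l/2}/\theta$ indices. Summing over $l$ completes the proof. □

The next lemma shows that a prediction turns accuracy in $\|\cdot\|_S$ into accuracy in the maximum norm. It also justifies the error measure $\mu_k$ and the safeguard in step 5.

**LEMMA 4.5.** *Let $\tau\le1/(3L^2)$ and $e=w-u^*$, and let $\delta$ and $\|e\|_\infty$ be small. Then*

$$\|T(w)-u^*\|_\infty+\|\eta(w)-\eta^*\|_\infty\le C(\|e\|_S+\|e\|_\infty^2), \tag{4.9}$$

*and every $\delta$-prediction $u$ at $w$ satisfies*

$$c\|e\|_\infty\le\|u-w\|_\infty\le C\|e\|_\infty. \tag{4.10}$$

*After $j$ updates $w\leftarrow w+\tau(u-w)$ with $\delta$-predictions, the error is at most $C(1-c)^j\|e\|_\infty$ in the maximum norm.*

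*Proof.* Let $D=D(w)$, and let $\Psi(f)$ minimize $\frac12\langle Du,u\rangle-\langle f,u\rangle$ over $\mathcal P$. The map $\Psi$ is a continuous selection of finitely many affine maps, one for each face of $\mathcal P$. Their linear parts have the form $\Pi_D$. By Lemma 4.2, $\Psi$ has Lipschitz constant $C$ in the maximum norm.

We have $T(w)=\Psi(Dw-\nabla J(w))$ and $u^*=\Psi(Du^*-\nabla J(u^*))$. The two arguments differ by

$$g=De-\nabla J(w)+\nabla J(u^*)=-Ke+\mathcal O(\|e\|_\infty^2).$$

Also $\eta(w)-\eta^*=g-D(T(w)-u^*)$. Thus (4.9) follows from (2.2).

Put $p=T(w)-w$. Monotonicity of the normal cone gives $\langle\nabla J(w)-\nabla J(u^*)+Dp,\,e+p\rangle\le0$. By A.2–A.4, for small $\|e\|_\infty$,

$$\langle(H^*+D^*)e,p\rangle\le-\frac1{2L}\bigl(\|e\|_2^2+\|p\|_2^2\bigr). \tag{4.11}$$

In particular, $\|e\|_S\le\|e\|_2\le C\|p\|_\infty$. Then (4.9) gives $\|e\|_\infty\le C\|p\|_\infty+C\|e\|_\infty^2$, as well as $\|p\|_\infty\le C\|e\|_\infty$. Since $\|p\|_\infty$ lies between $(1-\delta)\|u-w\|_\infty$ and $(1+\delta)\|u-w\|_\infty$, we obtain (4.10).

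Let $\|v\|_*^2=\langle(H^*+D^*)v,v\rangle\le3L\|v\|_2^2$. By (4.11) and the bound on $\tau$, we have $\|e+\tau p\|_*\le(1-\sigma\tau)\|e\|_*$ with $\sigma=1/(6L^2)$. Using (4.9) and (4.10), we find a constant $C_1$ such that the error $e^+$ after one update satisfies

$$\begin{aligned}
\|e^+\|_*&\le(1-\sigma\tau)\|e\|_*+C_1\tau\delta\|e\|_\infty,\\
\|e^+\|_\infty&\le(1-\tau)\|e\|_\infty+C_1\tau\bigl(\|e\|_*+\|e\|_\infty^2+\delta\|e\|_\infty\bigr).
\end{aligned}$$

For small $\delta$ and $\|e\|_\infty$, the norm $\|e\|_\infty+(2C_1/\sigma)\|e\|_*$ therefore contracts by the factor $1-\sigma\tau/2$. This norm is uniformly equivalent to $\|e\|_\infty$. □

**THEOREM 4.6.** *Let the constraints be of type (I) or (II), let A.1–A.5 hold, and let $0<\tau\le1/(3L^2)$. There are positive constants $\bar\epsilon$, $\bar\delta$, and $C$, depending only on $L$, $m$, $\tau$, and the normals $a_j$, with the following property. If $\delta\le\bar\delta$ and $\|w^0-u^*\|_\infty\le\bar\epsilon$, then Algorithm 3.1 is well defined, stops only at $u^*$, and satisfies*

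$$\|w^k-u^*\|_\infty\le\frac{C^k}{k!}\,\|w^0-u^*\|_\infty .$$

*The body of the loop in step 5 is executed at most $C$ times in the entire run. If $J$ is quadratic and $D$ is constant, these conclusions hold for every $w^0$.*

*Proof.* Consider iteration $k$, with $w^k$ close to $u^*$. Put $\bar u=T(w^k)$ and $\eta=\eta(w^k)$. By Lemma 4.5, there is a constant $C_2$ such that $\epsilon_k=C_2\mu_k$ bounds $\|\bar u-u^*\|_\infty$, $\|\eta-\eta^*\|_\infty$, and $2\nu_k$.

Since $\|u^k-\bar u\|_\infty\le\nu_k$, the slacks at $u^k$ and $\bar u$ differ by at most $\nu_k$. Every constraint active at $\bar u$ is therefore frozen, so $\eta\perp\mathcal L$. Every frozen constraint has slack at most $2\nu_k$ at $\bar u$. Thus Lemma 4.3 applies; let $r$ be given by (4.7).

The Newton step equals $-\Pi_{H(u^k)}(\nabla J(u^k)+\eta)$, and $\|\nabla J(u^k)+\eta\|_\infty\le C\mu_k$. By Lemma 4.2, the error $\hat e=\hat w-u^*$ satisfies $\|\hat e\|_\infty\le C\mu_k$. Taylor expansion of the Newton equation gives

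$$H^*\hat e-\eta^*+\xi\perp\mathcal L,\qquad\text{with }\|\xi\|_\infty\le C\mu_k^2 .$$

Comparing with (4.7), we find that

$$\hat e=r+(u^k-\bar u)-\Pi_{H^*}\bigl(Kr+H^*(u^k-\bar u)+\xi\bigr).$$

By (2.2) and Lemma 4.2, $\|\hat e\|_S\le C(\|r\|_S+\nu_k+\mu_k^2)$.

The point $w$ of step 4 is within $C\nu_k$ of $T(\hat w)$, by (4.10). Lemma 4.3 and (4.9)–(4.10) now show that step 4 ends with

$$\|u-w\|_\infty\le\theta_k\mu_k,\qquad \theta_k=C\bigl(\vartheta(\epsilon_k)+\delta_k+\mu_k\bigr).$$

We also have $\|w-u^*\|_\infty\le C\mu_k$, so the loop ends after at most $C$ passes, by Lemma 4.5. It is entered only if $\theta_k>1/2$. Whether or not it is entered,

$$\mu_{k+1}\le\min\{\tfrac12,\theta_k\}\,\mu_k . \tag{4.12}$$

All points used in iteration $k$ lie within $C\mu_k$ of $u^*$. By induction, the smallness requirements hold for every $k$ if $\bar\epsilon$ is small.

By (4.12), $\epsilon_{k+1}\le\epsilon_k/2$. Lemma 4.4, together with $\delta_k\le1/(k+1)$ and $\mu_k\le2^{-k}$, shows that for each $\theta\in(0,1]$ we have $\theta_k>\theta$ for at most $C/\theta$ indices. Taking $\theta=1/2$ bounds the total work in step 5. It also follows that the $j$th largest of the ratios $\mu_{k+1}/\mu_k$ is at most $C/j$. Multiplying the first $k$ ratios gives $\mu_k\le C^k\mu_0/k!$, and (4.10) gives the stated estimate after $C$ is enlarged.

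If $J$ is quadratic and $D$ is constant, all second-order remainders vanish, including the term $\mu_k$ in $\theta_k$. No restriction on $w^0$ is then used. □

A single state bound and a quadratic objective already give this rate.

**PROPOSITION 4.7.** *For each $N\ge1$ there is a quadratic problem with $m=1$, $n=2N$, $L=2$, and constraints $y_i\ge0$, and there is a point $w^0\neq u^*$, such that Algorithm 3.1 with $\delta=0$ satisfies*

$$\|w^N-u^*\|_\infty\ge(16N)^{-N}\|w^0-u^*\|_\infty .$$

*Proof.* Let $\rho=h/8=1/(16N)$ and $u^*=(\rho^N,\rho^{N-1},\dots,\rho,1,\dots,1)$. Take $D=I$ and

$$J(u)=\tfrac12\|u-u^*\|_2^2-z(u)^2,\qquad z(u)=\tfrac12\int_0^1(u^*-u).$$

Assumptions A.1–A.5 hold with $L=2$. Since $u^*$ is nondecreasing, (3.2) is satisfied by $T(w)=(u^*-z(w))_+$. Hence $z(T(w))=\gamma(z(w))$, where

$$\gamma(z)=\tfrac12\int_0^1\min(u^*,z)\in[z/4,z/2]\quad\text{for }0\le z\le1 .$$

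Let $w^0=u^*-2\rho$ and $z_k=z(w^k)$. We show that $\rho^{k+1}\le z_k\le\min(\rho,\mu_k)$ for $k\le N$. This holds for $k=0$, where $z_0=\rho$.

Assume it for some $k<N$. The working set fixes the control at zero on $Z=\{t\in(0,1]:u^*(t)\le z_k\}$, whose measure $|Z|$ is at most $1/2$. Solving the Newton equation gives

$$\hat z=z(\hat w)=\frac1{1+|Z|}\int_Zu^*\in\Bigl[\tfrac12h\rho^{k+1},\ \tfrac13z_k\Bigr].$$

Step 4 ends with $\|u-w\|_\infty=\hat z-\gamma(\hat z)\le\mu_k/3$, so the loop is skipped. Thus $z_{k+1}=\gamma(\hat z)\ge\rho^{k+2}$, and $z_{k+1}\le\hat z/2\le\min(\rho,\mu_{k+1})$.

Finally, $\|w^N-u^*\|_\infty\ge2z_N\ge2\rho^{N+1}$, while $\|w^0-u^*\|_\infty=2\rho$. □

## 5. Discussion.

The estimate (4.12) contains more than the worst-case rate. Suppose that $\delta=0$. On a fixed mesh, the functions in our two lists take finitely many values, so $\vartheta(\epsilon)=0$ once $\epsilon$ is below a mesh-dependent threshold. The convergence is then quadratic, as in [17]. Theorem 4.6 describes what happens before that threshold is reached.

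Regular contact gives quadratic convergence down to the mesh size. Let $m=q=1$ and $a_1=1$. Suppose that the active nodes form one or more arcs of length at least $1/L$, and that the multipliers $\eta^*_{i+1}-\eta^*_i$ are at least $h/L$ at interior nodes of these arcs. Suppose also that the slack at distance $t>0$ from the arcs is at least $(t-h)^2/L$. A dip at distance $t$ has slack at most $2\epsilon t$, which forces $t\le C(\epsilon+h)$. On a set where the monotone function $\eta^*$ oscillates by at most $2\epsilon$, it is constant outside a subset of measure $C(\epsilon+h)$. Hence $\vartheta(\epsilon)\le C(\epsilon+h)$, and for $\delta=0$,

$$\mu_{k+1}\le C(\mu_k+h)\mu_k .$$

Lemma 4.2 is also a stability result. For quadratic $J$ satisfying A.1–A.5, the first paragraph of the proof of Lemma 4.5, with $H^*$ in place of $D$, shows that the optimal control is Lipschitz in the linear term of $J$, in the maximum norm and uniformly in $n$. Dontchev and Hager [6] treat general nonlinear state constraints with independent gradients. They obtain Lipschitz stability in $L^2$, and in the maximum norm under an additional regularity assumption on the state constraints.

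Our hypotheses are in other respects stronger than those of [17]. The constraints are linear in the normal form, and A.3 requires coercivity on the whole space. We do not treat higher-order state constraints, pointwise state constraints for partial differential equations, or control bounds combined with a nondiagonal control Hessian. For type (II), the theorem counts Newton steps and predictions, and the number of sweeps within a prediction grows logarithmically with its accuracy. Proposition 4.7 concerns Algorithm 3.1 and is not a lower bound for all methods.

Finally, some dependence on the normals is unavoidable in Lemmas 4.3 and 4.4. Take $n=1$, $D^*=I$, and $\eta=\eta^*=0$, and let $\bar u$ and $u^*$ be vertices of a regular $q$-gon. Freezing the constraints active at $\bar u$ gives $r=\bar u-u^*$, so the remainder is as large as the error on about $\log_2q$ scales. An extension to problems in which the number of normals grows with the mesh, as for partial differential equations, will therefore need a further idea.
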